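# Choosing the Root in Defensive Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K29 algorithm of Vovk, Takemura, and Shafer forecasts a binary label by a root of an equation, and its known guarantees are the same for all roots. We ask whether the choice of root matters. For the Gaussian kernel and no objects, walking from the previous forecast to the first root gives smooth calibration error $O(\sqrt N)$ over $N$ rounds, which is optimal. The same is true of many other kernels, including one of rank two. Alternating between the smallest and the largest root can instead give error $N/\operatorname{polylog}N$. With only two objects, no choice of root avoids such an error. For Matérn kernels the same argument gives the exact order of the error.

## 1 Introduction

The setting of this paper is the following game of perfect information, taken from [12].

> FOR $n=1,\dots,N$:
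> - Reality chooses an object $x_n\in\mathbf X$.
> - Forecaster chooses a forecast $p_n\in[0,1]$.
> - Reality chooses a label $y_n\in\{0,1\}$.

We write $r_n:=y_n-p_n$ for the residual, and say that there are no objects when $|\mathbf X|=1$. A *test function* is a 1-Lipschitz function $f:[0,1]\to[-1,1]$. Unbiasedness in the small is measured by the *smooth calibration error* [7, 4]
$$
\mathrm{CE}_N:=\sup_f\sum_{n=1}^N f(p_n)r_n ,
$$
where $f$ ranges over the test functions.

The K29 algorithm lets a third player, Skeptic, announce his stake as a function of the forecast, and then outputs a root of this function. Any root is allowed, since at every root Skeptic's gain is zero. For the Gaussian kernel, with which the algorithm was introduced, the standard analysis gives only $\mathrm{CE}_N=O(N\log\log N/\log N)$. We recall it in §2. Is this weakness due to the kernel, to the analysis, or to the freedom to choose the root?

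In §3 we show that, without objects, a simple choice of root reduces the error to $O(\sqrt N)$. Forecaster then passes tests that Skeptic never uses, including all increasing discontinuous ones.

In §4 we show that the weakness is real for other choices. If Forecaster alternates between the extreme roots, Reality can force an error of order $N\log\log N/\log^2N$. This holds for all sufficiently narrow Gaussian kernels, including the one in the experiments of [12]. If Reality has two objects, she can force the same error for every width, however the roots are chosen. For the Matérn kernel of order $s\ge3$ and two objects, the worst-case error is of order exactly $N^{1-1/(2s)}$.

## 2 The K29 algorithm and its standard guarantee

Let $K$ be a continuous Mercer kernel on $[0,1]\times\mathbf X$ that equals 1 on the diagonal. Let $\mathcal F$ be its reproducing kernel Hilbert space, and put $\Phi(p,x):=K(\cdot,(p,x))$. The norm $\|\cdot\|$ of $\mathcal F$ dominates the uniform norm $\|\cdot\|_\infty$. Skeptic's move on round $n$ is
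$$
S_n:=\sum_{i<n}r_i\Phi(p_i,x_i),
$$
and his gain is $S_n(p_n,x_n)r_n$. When there are no objects we omit them from the notation.

Call a forecast *safe* if this gain is nonpositive for both labels. The safe forecasts are the roots of $S_n(\cdot,x_n)$, the point 1 if $S_n(1,x_n)\ge0$, and the point 0 if $S_n(0,x_n)\le0$. The original K29 resorts to an endpoint only when there is no root. Later versions, such as the one in [9], also use safe endpoints when roots exist. Our upper bound uses this freedom, while our lower bounds apply to the original algorithm.

From the identity
$$
\|S_{n+1}\|^2=\|S_n\|^2+2r_nS_n(p_n,x_n)+r_n^2 \tag{1}
$$
we see that safe forecasts satisfy $\|S_{N+1}\|\le\sqrt N$. Hence, as in [11],
$$
\Bigl|\sum_{n\le N}h(p_n,x_n)r_n\Bigr|=|\langle h,S_{N+1}\rangle|\le\|h\|\sqrt N,\qquad h\in\mathcal F. \tag{2}
$$

### 2.1 Gaussian and Matérn kernels

Our main examples have the form $K(p,q)=k(p-q)$ with $k(0)=1$.

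- The *Gaussian* kernel is $k(t)=e^{-t^2/(4\sigma^2)}=e^{-\lambda t^2/2}$, where $\lambda:=1/(2\sigma^2)$. Its space has the orthonormal basis $e_j(p)=(\lambda^j/j!)^{1/2}p^je^{-\lambda p^2/2}$, $j\ge0$.
- The *Matérn* kernel of integer order $s\ge3$ has Fourier transform proportional to $(1+\sigma^2\omega^2)^{-s}$. Its space is the Sobolev space $W_2^s[0,1]$, with an equivalent norm [13].

For two objects, $\mathbf X=\{1,2\}$, we fix $\rho\in(0,1)$ and use the tensor product
$$
K((p,x),(q,x')):=\begin{cases}k(p-q)&\text{if }x=x',\\ \rho\,k(p-q)&\text{otherwise.}\end{cases} \tag{3}
$$
The Gaussian kernel on $[0,1]\times\mathbb R^d$, restricted to any two distinct objects, has this form.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the kernel, but not on $N$.

### 2.2 What the standard guarantee gives

**Proposition 1.** *With no objects or two objects, any safe forecasts satisfy, for large $N$,*
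$$
\mathrm{CE}_N\le C\,\frac{N\log\log N}{\log N}\quad\text{(Gaussian)},\qquad
\mathrm{CE}_N\le CN^{1-1/(2s)}\quad\text{(Matérn)}.
$$

**Proof.** Regarding a function $h$ of $p$ as a function of $(p,x)$ multiplies its norm by at most $\sqrt2$. By (2),
$$
\sum_{n\le N} f(p_n)r_n\le N\|f-h\|_\infty+\sqrt{2N}\,\|h\|.
$$
In the Gaussian case, Jackson's theorem gives a polynomial $P$ of degree $D$ within $C/D$ of $f(p)e^{\lambda p^2/2}$. Since $P$ is bounded on $[0,1]$, its coefficients are at most $C^D$ in absolute value. So $h:=Pe^{-\lambda p^2/2}$ has norm at most $C^D\sqrt{D!}$. For $D:=\lfloor\log N/(2\log\log N)\rfloor$ this is at most $N^{1/4+o(1)}$.

In the Matérn case, mollifying $f$ at scale $a$ gives $\|f-h\|_\infty\le Ca$ and $\|h\|\le Ca^{1-s}$. Take $a:=N^{-1/(2s)}$. ∎

## 3 Defeating absent Skeptics

In this section there are no objects. Forecaster starts from his last forecast and moves in the direction of Skeptic's stake until the stake vanishes.

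> **Lazy K29 Algorithm**
>
> Output any $p_1$ and read $y_1$.
>
> FOR $n=2,3,\dots$:
> - If $S_n(p_{n-1})\ge0$, output the smallest root of $S_n$ in $[p_{n-1},1]$, or 1 if there is none.
> - Otherwise, output the largest root of $S_n$ in $[0,p_{n-1}]$, or 0 if there is none.
> - Read $y_n$.

These forecasts are safe. They also satisfy
$$
(p_n-p_{n-1})\,S_n(t)\ge0\quad\text{for all $t$ between $p_{n-1}$ and $p_n$.} \tag{4}
$$

Call $K$ *$L$-unimodal* if it is nonnegative and, for every $t$, the function $K(t,\cdot)$ is $L$-Lipschitz, nondecreasing on $[0,t]$, and nonincreasing on $[t,1]$.

**Theorem 1.** *Let $K$ be $L$-unimodal and put $b:=1+2L$. Suppose that the forecasts satisfy (4), and write $S:=S_{N+1}$.*

*(a) For every $t\in[0,1]$,*
$$
\sum_{n\le N:\,p_n\le t}r_n\ge-b\|S\|,\qquad \sum_{n\le N:\,p_n\ge t}r_n\le b\|S\|.
$$

*(b) If some $h\in\mathcal F$ satisfies $h(q)-h(p)\ge q-p$ for all $p<q$, then*
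$$
\mathrm{CE}_N\le\bigl(2b+3b\|h\|_\infty+\|h\|\bigr)\,\|S\|.
$$

*For Lazy K29, both parts hold with $\sqrt N$ in place of $\|S\|$, whatever the labels.*

**Proof.** Fix $t$ and let $\chi_n$ be the indicator of $p_n\le t$. We have $r_nK(t,p_n)=S_{n+1}(t)-S_n(t)$ and $S_1=0$. Summation by parts gives
$$
\sum_{n=1}^N\chi_nr_nK(t,p_n)=\chi_NS(t)+\sum_{n=2}^N(\chi_{n-1}-\chi_n)S_n(t).
$$
The factor $\chi_{n-1}-\chi_n$ is $1$ when the forecast crosses $t$ upwards, $-1$ when it crosses downwards, and $0$ otherwise. By (4), every term of the last sum is nonnegative. So the left-hand side is at least $-\|S\|$.

Put $F(t):=\sum_{n\le N:\,p_n\le t}r_n$ and $\pi(t,q):=\partial K(t,q)/\partial q$. Then $0\le\pi(t,q)\le L$ for almost all $q<t$, and $K(t,p)=1-\int_p^t\pi(t,q)\,dq$ for $p\le t$. The inequality just proved becomes
$$
F(t)-\int_0^tF(q)\pi(t,q)\,dq\ge-\|S\|. \tag{5}
$$
For $\beta(t):=1+2Lt$, integration by parts gives
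$$
\begin{aligned}
\beta(t)-\int_0^t\beta(q)\pi(t,q)\,dq&=K(t,0)+2L\int_0^tK(t,q)\,dq\\
&\ge K(t,0)+\int_0^t2K(t,q)\pi(t,q)\,dq\\
&=K(t,0)+1-K(t,0)^2\ \ge\ 1 .
\end{aligned}
$$
Therefore $W:=F+\|S\|\beta$ satisfies $W(t)\ge\int_0^tW(q)\pi(t,q)\,dq$. Its negative part obeys $W^-(t)\le L\int_0^tW^-$, and so vanishes by Gronwall's inequality. Thus $F\ge-b\|S\|$, which is the first inequality in (a). The second follows by the reflection $p\mapsto1-p$, $y\mapsto1-y$, which preserves the hypotheses.

For (b), note that (a) gives $|F(1)|\le b\|S\|$, and that
$$
\int_0^1F\,dh=h(1)F(1)-\langle h,S\rangle .
$$
The function $F+b\|S\|$ is nonnegative, and $dh$ dominates Lebesgue measure. Hence
$$
\int_0^1|F|\,dt\le b\|S\|+\int_0^1\bigl(F+b\|S\|\bigr)\,dh\le\bigl(b+3b\|h\|_\infty+\|h\|\bigr)\|S\|.
$$
Finally, every test function satisfies
$$
\sum_{n\le N} f(p_n)r_n=f(1)F(1)-\int_0^1Ff'\,dt\le|F(1)|+\int_0^1|F|\,dt.\qquad∎
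$$

### 3.1 Examples

Suppose that $K(p,q)=k(|p-q|)$, where $k$ is nonnegative and continuously differentiable on $[0,1]$ and $k'<0$ on $(0,1]$. Then $K$ is unimodal, and a multiple of $K(\cdot,1)-K(\cdot,0)$ can serve as $h$. So Lazy K29 has $\mathrm{CE}_N=O(\sqrt N)$ for all Gaussian and Matérn kernels. No forecasting strategy guarantees a smaller order [6].

The conclusion also holds for $K(p,q)=\cos(p-q)$. Here Skeptic tests only the two functions $\cos p$ and $\sin p$, yet Forecaster passes all Lipschitz tests at the optimal rate.

The root need not be found exactly. Since $S_n$ is $Ln$-Lipschitz, the iteration $p\mapsto p+S_n(p)/(Ln)$, started at $p_{n-1}$ and truncated to $[0,1]$, never passes a root. Stop it when $p$ is safe or $|S_n(p)|\le1$. Then (4) holds, and (1) gives $\|S_{N+1}\|^2\le3N$.

### 3.2 Relation to Dawid's construction

Part (a) needs no continuity of the tests. Averaging over thresholds shows that Lazy K29 ensures $\sum f(p_n)r_n\le b\sqrt N$ for every nondecreasing $f:[0,1]\to[0,1]$.

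The direction of these inequalities is essential. In Dawid's construction [5], Reality sets $y_n=1$ exactly when $p_n<1/2$. This forces
$$
\sum_{p_n<1/2}r_n-\sum_{p_n\ge1/2}r_n\ge N/2
$$
against any Forecaster.

## 4 Defeating Forecaster

*Alternating K29* outputs the smallest root on odd rounds and the largest root on even rounds. When there is no root, it outputs the safe endpoint.

**Theorem 2.** *Suppose that there are no objects and that the kernel is Gaussian with $\sigma\le0.03$. For all large $N$ there is a sequence of labels on which Alternating K29 has*
$$
\mathrm{CE}_N\ge c\,\frac{N\log\log N}{\log^2N}. \tag{6}
$$

**Theorem 3.** *Suppose that there are two objects and that the kernel is (3). For all large $N$, Reality has a strategy that ensures the following against any safe forecasts: inequality (6) if $k$ is Gaussian, and $\mathrm{CE}_N\ge cN^{1-1/(2s)}$ if $k$ is Matérn of order $s\ge3$.*

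Thus, for the kernel of Theorem 2, the guarantee $\mathrm{CE}_N\le\epsilon N$ sets in after $O(\epsilon^{-2})$ rounds with one choice of root, and only after $\exp(c\epsilon^{-1/2})$ or more rounds with another.

In Theorem 3 the condition $0<\rho<1$ cannot be dropped. For $\rho=0$ Forecaster can run Lazy K29 separately on each object, and for $\rho=1$ he can ignore the objects.

The two theorems share a proof. Reality first makes $S_n$ large, so that one round changes it little. She then obtains two roots that she can use in turn. With these she drives $S_n$ around cycles that almost close up, each of which adds to the error on one fixed test function.

We use three properties of $k$: it is positive, it is four times continuously differentiable, and $(\log k)''<0$. By the second, $\Phi$ is twice continuously differentiable in $p$; we write $\Phi'$ for its derivative. In particular, functions that are close in $\mathcal F$ are uniformly close together with their derivatives.

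Only the third property, in the Matérn case, needs checking. Take $\sigma=1$. For $t>0$, the function $k$ is a polynomial times $e^{-t}$, with $k'<0$ and $k''=k+(2s-2)k'/t$. So $w:=-k'/k$ is positive, tends to 1, and solves $w'=w^2+(2s-2)w/t-1$. Also $w'(0)=-k''(0)>0$. At any zero of $w'$ we would have $w<1$ and $w''<0$. Then $w'$ would stay negative from that point on, contradicting $w\to1$.

### 4.1 Making Skeptic's stake large

Put $G_0:=-\Phi'(\tfrac12,1)/\|\Phi'(\tfrac12,1)\|$. The function $G_0(\tfrac12+z,1)$ is a positive multiple of $k'(z)$. It is positive for $z<0$, negative for $z>0$, and has a simple root at $0$.

**Lemma 1.** *Suppose that for $n\ge2$ rounds Reality presents object 1 and follows Dawid's construction, and that the forecasts are safe. Then*
$$
\bigl\|S_{n+1}-\tfrac12\sqrt n\,G_0\bigr\|\le C\log n,\qquad \mathrm{CE}_n\le C\sqrt n .
$$

**Proof.** We omit the object. Put $z_i:=p_i-\frac12$, so that $r_iz_i\le0$ and $|r_i|=\frac12+|z_i|$. Define
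$$
A_n:=S_n(\tfrac12),\qquad B_n:=\sum_{i<n}|r_iz_i|,\qquad
T_n(z):=\frac{S_n(\frac12+z)}{k(z)}=\sum_{i<n}r_i\frac{k(z-z_i)}{k(z)} .
$$
Since $(\log k)''<0$, the derivative of $k(z-z_i)/k(z)$ on $[-\frac12,\frac12]$ has the sign of $z_i$ and absolute value at least $c|z_i|$. Hence $T_n'\le-cB_n$.

Safety gives $T_n(z_n)\ge0$ if $z_n\ge0$, and $T_n(z_n)\le0$ if $z_n<0$. As $A_n=T_n(0)$, it follows that
$$
r_nA_n\le0,\qquad |A_n|\ge cB_n|z_n| .
$$
Since $A_{n+1}=A_n+r_nk(z_n)$, the first inequality gives $|A_n|\le1$ by induction. The second then gives
$$
|z_n|(1+B_{n+1})\le C. \tag{7}
$$
Therefore $B_{n+1}^2-B_n^2\le C$, and
$$
\sum_{i\le n}|z_i|\le2B_{n+1}\le C\sqrt n,\qquad
\sum_{i\le n}z_i^2\le C\sum_{i\le n}\frac{B_{i+1}-B_i}{1+B_{i+1}}\le C\log(1+B_{n+1}).
$$
For a test function $f$ we have $f(p_i)=f(\frac12)k(z_i)+O(|z_i|)$. So $\mathrm{CE}_n\le|A_{n+1}|+C\sqrt n$, which proves the second claim.

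Similarly, $\Phi(p_i)=k(z_i)\Phi(\frac12)+z_i\Phi'(\frac12)+O(z_i^2)$, and so
$$
S_{n+1}=-B_{n+1}\Phi'(\tfrac12)+O\bigl(1+\log(1+B_{n+1})\bigr). \tag{8}
$$
By (7), an endpoint can be output only while $B_n\le C$, and each such round increases $B_n$ by $\frac12$. So there are boundedly many such rounds, and by (8) we have $\|S_n\|\le C$ on each of them. All other forecasts are roots. Now (1) gives
$$
\|S_{n+1}\|^2=\sum_{i\le n}r_i^2+O(1)=n/4+O(\sqrt n).
$$
Together with (8), this proves the first claim. ∎

### 4.2 Steering

Fix a scale $R\ge1$, and call $S_n/R$ the *state* on round $n$. Let $\xi_1,\xi_2$ be objects, possibly equal. Let $q_1,q_2$ be $[0,1]$-valued functions on an open subset of $\mathcal F$, with $(q_1,\xi_1)\ne(q_2,\xi_2)$ everywhere. A round has *type $j$* if $x_n=\xi_j$ and $p_n=q_j(S_n/R)$.

Put $V_j(Z):=\Phi(q_j(Z),\xi_j)$. A *trajectory* is a solution of
$$
\dot Z=u_1(t)V_1(Z)+u_2(t)V_2(Z),\qquad 0\le t\le T\le1,
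$$
with piecewise constant controls $u_j(t)\in[-1,1]$. Type $j$ is *used* if $u_j\not\equiv0$. The *displacement* of the trajectory is $Z(T)-Z(0)$, and its *yield* on a test function $f$ is
$$
\int_0^T\sum_{j=1,2}u_j(t)f\bigl(q_j(Z(t))\bigr)\,dt .
$$
A trajectory run backwards is again a trajectory, with the opposite displacement and yield.

For $\delta\in(0,\frac12)$, call a trajectory *$\delta$-playable* if the following conditions hold.

1. Whenever $\|Y-Z(t)\|\le\delta$, both $q_j(Y)$ are defined and $|q_j(Y)-q_j(Z(t))|\le\|Y-Z(t)\|_\infty/\delta$.
2. For all such $Y$ and every used type $j$, we have $\delta\le q_j(Y)\le1-\delta$.
3. While the state is within $\delta$ of the trajectory, Reality can choose the objects so that, whatever the labels, every round has a type and every used type occurs in any two consecutive rounds.

**Lemma 2.** *Let a trajectory be $\delta$-playable, and let the current state $Z_0$ satisfy $\|Z_0-Z(0)\|\le\delta/2$. Suppose that*
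$$
\eta:=\|Z_0-Z(0)\|_\infty+1/R\le c.
$$
*Then Reality can play the next $I:=\lceil2TR/\delta\rceil$ rounds so that:*

- *the change of state differs from the displacement by at most $C\eta$ in the norm of $\mathcal F$;*
- *for every test function $f$, the sum of $f(p_n)r_n/R$ over these rounds differs from the yield by at most $C\eta$.*

*The constants depend only on $\delta$ and the kernel.*

**Proof.** Number these rounds $1,\dots,I$. Let $Z_i$ be the state after round $i$, and put $t_i:=iT/I$. We argue for as long as $\|Z_i-Z(t_i)\|\le\delta$, and check at the end that this never fails.

Let $E_j(i)$ be the sum of the residuals of type $j$ in the first $i$ rounds, minus $R\int_0^{t_i}u_j$. On a round of type $j$, Reality chooses the label 1 if the current $E_j$ is negative, and 0 otherwise.

For an unused type this keeps $|E_j|\le1$. For a used type the residual has absolute value between $\delta$ and 1, so adding it takes a value in $[-1-\delta,1+\delta]$ into $[-1,1]$. The integral term changes by at most $\delta/2$ per round, hence by at most $\delta$ before the next residual of this type is added. Thus $|E_j|\le1+\delta$ throughout.

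Let $\varphi$ be either $\Phi(\cdot,\xi_j)$ or a test function. By condition 1, the map $t\mapsto\varphi(q_j(Z(t)))$ is bounded and Lipschitz. Since $E_j$ is bounded, summation by parts gives
$$
\frac1R\sum_{l\le i\text{ of type }j}r_l\,\varphi\bigl(q_j(Z(t_{l-1}))\bigr)=\int_0^{t_i}u_j(t)\,\varphi\bigl(q_j(Z(t))\bigr)\,dt+O(1/R). \tag{9}
$$
Put $d_i:=\|(Z_i-Z_0)-(Z(t_i)-Z(0))\|$, so that $\|Z_i-Z(t_i)\|_\infty\le\eta+d_i$. Replace $q_j(Z(t_{l-1}))$ in (9) by the actual forecast $q_j(Z_{l-1})$. By condition 1, this changes the left-hand side by at most $(C/R)\sum_{l<i}(\eta+d_l)$.

Taking $\varphi=\Phi(\cdot,\xi_j)$ and adding over $j$, we obtain
$$
d_i\le\frac CR+\frac CR\sum_{l<i}(\eta+d_l).
$$
Since $I\le CR$, Gronwall's inequality gives $d_i\le C\eta$. For small $\eta$ this is at most $\delta/2$, so by induction the argument applies to all $I$ rounds. Taking $\varphi=f$ gives the second claim. ∎

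It is important below that these constants do not depend on how often the controls switch.

### 4.3 Cycles that Skeptic does not notice

Suppose that $G\in\mathcal F$, objects $\xi_1,\xi_2$, and distinct points $a_1,a_2\in(0,1)$ satisfy
$$
G(a_1,\xi_1)=G(a_2,\xi_2)=0,\qquad \partial_pG(a_1,\xi_1)<0,\qquad \partial_pG(a_2,\xi_2)\ne0 .
$$
By the implicit function theorem, these roots extend to continuously differentiable functions $q_1,q_2$ near $G$. Call $G$ a *fork* if Reality can make the two types alternate, whatever the labels, while the state is in some fixed neighborhood of $G$.

Let $\mathcal C\subseteq\mathcal F$ be the closed convex hull of the vectors $\pm\Phi(p,x)$. Let $H(\epsilon)$ be the natural logarithm of the least number of sets of diameter at most $\epsilon$ that cover $\mathcal C$. Define $H_\infty(\epsilon)$ in the same way using the uniform norm, and put
$$
m:=\bigl\lfloor8H_\infty(1/N)+8H(1/\sqrt N)\bigr\rfloor+1 . \tag{10}
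$$

**Lemma 3.** *For every fork $G$ there are $\epsilon,c,C>0$ and $\theta\in(0,\frac12)$ such that the following holds for large $N$ and $\sqrt N/3\le R\le\sqrt N$. Suppose that $M\le\theta N$ of the $N$ rounds remain, and that the state is within $\epsilon$ of $G$. Then, for some test function $f$, Reality can make the sum of $f(p_n)r_n$ over the remaining rounds at least $cM/m-C\sqrt N$.*

**Proof.** *A family of trajectories.* Choose $\tau\in(0,1]$ and $\gamma>0$ so that, on the ball of radius $3\tau$ about $G$:

- the types can be made to alternate;
- $q_1$ and $q_2$ take values in disjoint compact subintervals of $(0,1)$;
- $|\partial_pZ(\cdot,\xi_j)|$ is bounded away from zero on the $j$th of these intervals;
- $g(Z):=-\partial_pZ(q_1(Z),\xi_1)$ lies in $[\gamma,1.2\gamma]$.

By the third property, $q_1$ and $q_2$ are Lipschitz in the uniform norm on this ball. Hence, for some $\delta\le\tau$, every trajectory that stays within $2\tau$ of $G$ is $\delta$-playable.

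Differentiating $Z(q_1(Z),\xi_1)=0$ gives $\dot q_1=1/g$ under the control $(1,0)$, and $\dot q_1=\langle V_1,V_2\rangle/g$ under the control $(0,1)$. The kernel is strictly positive, so both speeds are at least some $\kappa>0$. Choose $\epsilon\le\delta/10$ so that $|q_1-a_1|\le\kappa\tau/4$ on the ball $U$ of radius $2\epsilon$ about $G$. Put
$$
J:=[a_1+\kappa\tau/4,\ a_1+3\kappa\tau/4].
$$
Divide $J$ into $m$ equal cells, and divide cell $i$ into halves $J(i,0)$ and $J(i,1)$.

For $Z\in U$ and a word $v\in\{0,1\}^m$, define a trajectory $\Gamma(Z,v)$ of duration $\tau$ starting at $Z$. Its control is $(1,0)$ while $q_1$ lies in one of the halves $J(i,v_i)$, and $(0,1)$ at all other times. This trajectory has unit speed, so it stays within $2\tau$ of $G$. Its displacement lies in $\mathcal C$. Along it $q_1$ increases and crosses all of $J$. In particular, $q_2$ never takes a value in $J$.

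*A word that always has a twin.* Every possible state lies in $(N/R)\mathcal C$. So there is a set $\mathcal Z\subseteq U$ of at most $e^{H_\infty(1/N)}$ points such that every possible state in $U$ is within uniform distance $1/R$ of one of them. Also partition $\mathcal C$ into at most $e^{H(1/\sqrt N)}$ classes of diameter at most $1/\sqrt N\le1/R$.

Call two words *twins at $Z$* if they differ in at least $m/4$ places and their trajectories from $Z$ have displacements in the same class. Fix $Z\in\mathcal Z$ and a class. If some word belonging to this class has no twin, then all words belonging to it lie in one Hamming ball of radius $m/4$. By Hoeffding's inequality, such a ball contains at most $2^me^{-m/8}$ words. The number of words that lack a twin at some $Z\in\mathcal Z$ is therefore at most
$$
e^{H_\infty(1/N)}\,e^{H(1/\sqrt N)}\,2^me^{-m/8}<2^m .
$$
Fix a word $v^*$ that has a twin at every $Z\in\mathcal Z$.

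*The test function.* On each half $J(i,v_i^*)$, let $f$ be the distance to the nearer end of that half. Let $f=0$ elsewhere. Each of these $m$ tents has area $\alpha:=|J|^2/(16m^2)$.

The yield of $\Gamma(Z,v)$ on $f$ comes only from the halves $J(i,v_i)$ with $v_i=v_i^*$, and on these $dt=g\,dq_1$. So the yield is at least $\gamma\alpha m$ for $v^*$, and at most $1.2\gamma\alpha\cdot3m/4=0.9\gamma\alpha m$ for a twin of $v^*$. The difference is at least $c/m$.

*One cycle.* Suppose that the state is in $U$. Reality picks $Z\in\mathcal Z$ within uniform distance $1/R$ of it, and a twin $v$ of $v^*$ at $Z$. Using Lemma 2, she follows $\Gamma(Z,v^*)$ forwards and then $\Gamma(Z,v)$ backwards.

The two trajectories end within $1/R$ of each other. So at the start of each stage the state is within $C/R$ of the required point in the uniform norm, and within $4\epsilon+C/R\le\delta/2$ of it in the norm of $\mathcal F$. Thus Lemma 2 applies both times, with $\eta\le C/R$. The cycle

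- lasts between $R$ and $CR$ rounds,
- changes the state by at most $C/R$ in the norm of $\mathcal F$,
- adds at least $cR/m-C$ to $\sum f(p_n)r_n$.

*Repetition.* Reality repeats this while there is time for a complete cycle. There are at most $\theta N/R$ cycles, so the total change of state is at most $C\theta N/R^2\le9C\theta$. For small $\theta$ this is at most $\epsilon$, and every cycle does start in $U$.

At least $M/(CR)-1$ cycles are completed, and fewer than $CR$ rounds are left over. The total is therefore at least $cM/m-C\sqrt N$. ∎

### 4.4 Reaching a fork

**Lemma 4.** *In the settings of Theorems 2 and 3 there is, for some $\delta$, a $\delta$-playable trajectory from $G_0$ to a fork.*

**Proof.** *Two objects.* We have $G_0(\cdot,2)=\rho\,G_0(\cdot,1)$. For $Z$ near $G_0$ and $j=1,2$, the function $Z(\cdot,j)$ has exactly one root $q_j(Z)$. This root is simple, and $Z(0,j)>0>Z(1,j)$. It is therefore the only safe forecast, and Reality makes the types alternate by alternating the objects $\xi_j:=j$.

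Apply the control $(0,1)$ from $G_0$. With $g_0:=-\partial_pG_0(\frac12,1)$, the initial velocities are $\dot q_1=\rho/g_0$ and $\dot q_2=1/(\rho g_0)$. These differ, so after a short time the two roots are distinct, and we have reached a fork.

*No objects.* Use the coordinate $\zeta:=\sqrt\lambda\,(p-\frac12)\in[-\ell,\ell]$, where $\ell:=1/(2\sqrt2\,\sigma)>11$. Then $G_0=-\zeta e^{-\zeta^2/2}$. Apply the control $(1,0)$, where the first root $\zeta_t$ is the continuation of $\zeta_0=0$. We get $Z(t)=e^{-\zeta^2/2}P_t(\zeta)$, with
$$
P_t(\zeta)=-\zeta+\int_0^t e^{\zeta\zeta_{t'}-\zeta_{t'}^2/2}\,dt',\qquad
\dot\zeta_t=-\frac{e^{\zeta_t^2/2}}{P_t'(\zeta_t)} .
$$
As long as $P_t'(\zeta_t)<0$, the root increases, and the equation $P_t(\zeta_t)=0$ gives
$$
-1\le P_t'(\zeta_t)\le-1+\zeta_t^2 .
$$
Hence $1\le\dot\zeta_t\le\frac43e^{\zeta_t^2/2}$ while $\zeta_t\le\frac12$. The solution therefore continues up to a time $T\le\frac12$ at which $\zeta_T=\frac12$. At that time
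$$
P_T(\ell)\ge-\ell+\frac34\int_0^{1/2}e^{\ell\zeta-\zeta^2}\,d\zeta\ge-\ell+\frac34e^{-1/4}\,\frac{e^{\ell/2}-1}{\ell}>0 .
$$
The last inequality holds at $\ell=11$, and $(e^{\ell/2}-1)/\ell^2$ increases from there on.

Each $P_t$ is convex and has negative derivative at $\zeta_t$. So it has at most one other root, which is simple and lies to the right of $\zeta_t$. For $t=T$ this root exists and is less than $\ell$.

Functions $Y$ sufficiently close to the trajectory likewise have one or two roots in $[0,1]$, all simple. Let $q_1(Y)$ be the first. Let $q_2(Y)$ be the second, or 1 if there is no second root. Both are Lipschitz in the uniform norm near every point of the trajectory. This includes a point at which the second root is $p=1$, since all nearby functions have derivative bounded below by a positive constant near $p=1$.

By compactness, conditions 1 and 2 hold for some $\delta$; recall that type 2 is unused. Under Alternating K29, odd rounds have type 1 and even rounds have type 1 or 2, so condition 3 holds. Near $Z(T)$ there are two interior roots and the types alternate. Thus $Z(T)$ is a fork. ∎

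### 4.5 Proof of Theorems 2 and 3

Take the fork of Lemma 4 and the corresponding $\theta$ of Lemma 3. Put $n:=N-\lfloor\theta N\rfloor$ and $R:=\sqrt n/2$, so that $\sqrt N/3\le R\le\sqrt N$.

Reality follows Dawid's construction for $n$ rounds. By Lemma 1, the state is then within $C\log N/\sqrt N$ of $G_0$. By Lemmas 2 and 4, a further $O(\sqrt N)$ rounds bring it within $C\log N/\sqrt N$ of the fork. These two stages contribute $O(\sqrt N)$ to $\sum f(p_i)r_i$ for every test function $f$, and at least $\theta N/2$ rounds remain. Lemma 3 now gives
$$
\mathrm{CE}_N\ge cN/m-C\sqrt N. \tag{11}
$$
It remains to bound the number $m$ defined by (10).

For the Gaussian kernel, discarding the basis functions $e_j$ with $j\ge D$ moves each point of $\mathcal C$ by at most $(\sum_{j\ge D}\lambda^j/j!)^{1/2}$. This is below $\epsilon/4$ for some $D=O(\log(1/\epsilon)/\log\log(1/\epsilon))$. What is left lies in a unit ball of dimension at most $2D$. Hence $H_\infty(\epsilon)\le H(\epsilon)\le CD\log(1/\epsilon)$, and $m\le C\log^2N/\log\log N$.

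For the Matérn kernel we use a theorem of Birman and Solomyak [3]: for an integer $r\ge2$, the unit ball of $W_1^r[0,1]$ has $\epsilon$-entropy $O(\epsilon^{-1/r})$ in the uniform norm. The derivative $k^{(2s-1)}$ has bounded variation. So, for $Z\in\mathcal C$, the functions $Z(\cdot,x)$ and $\partial_p^sZ(\cdot,x)$ lie in the uniform closures of fixed balls of $W_1^{2s}$ and $W_1^s$, respectively. The norm of $\mathcal F$ is at most a constant times $\|Z\|_\infty+\|\partial_p^sZ\|_\infty$. Therefore $H_\infty(\epsilon)\le C\epsilon^{-1/(2s)}$ and $H(\epsilon)\le C\epsilon^{-1/s}$, and $m\le CN^{1/(2s)}$.

Substituting these bounds into (11) proves both theorems. ∎

## 5 Related work and directions of further research

Vovk [11] established guarantees of the form (2) and deduced from the universality of the Gaussian kernel that it leads to asymptotic calibration. Proposition 1 is a routine quantitative version of his argument. This analysis, like the later ones surveyed in [9], uses only the fact that Skeptic does not gain, and so it cannot distinguish between roots.

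The order $\sqrt N$ was already known to be attainable by other means [10, 1], including K29 with a first-order Sobolev kernel [11, 9]. The space of that kernel contains all Lipschitz functions. Theorem 1 shows that this containment is unnecessary, and that even universality is unnecessary. The matching lower bound for arbitrary forecasting strategies is due to Ji and Gu [6].

The closest precursor of Theorem 1 is the result of Mannor, Shamma, and Arslan [8] that a forecast which slowly tracks binary labels is weakly calibrated, although it tests nothing. Lazy K29 can make long jumps, so our proof rests on the sign condition (4) instead of a small step size. Its first identity is a discrete analogue of Tanaka's formula.

Błasiok, Gopalan, Hu, and Nakkiran [4] proved that, for the Gaussian kernel, the kernel calibration error (here $\|S_{N+1}\|/N$) does not control $\mathrm{CE}_N/N$ polynomially. Their result concerns arbitrary distributions of forecasts and labels. Ours concern the sequences that K29 can actually be made to produce. Theorems 2 and 3 show that Reality can bring about such a discrepancy although she does not choose the forecasts. Theorem 1 shows that under (4) the control is linear.

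Two ideas in §4 come from other fields. That two controls can achieve more than either one alone is familiar from geometric control theory. The selection of twins is a form of Beck's partial coloring argument [2], applied here to all states at once.

We leave the following questions open:

- What is the worst-case error, without objects, of the bisection procedure used in the experiments of [12], when it is run to convergence? With two objects it is covered by Theorem 3.
- Can the factor $\log N$ between (6) and Proposition 1 be removed?
- Is there a choice of forecast that plays the role of the lazy root when there are more than two labels?
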